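\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Segmented compressed sampling at the optimal sparsity order:\\
Restricted isometry and recovery analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A segmented analog-to-information converter reads each of its $K$ branches
on $M$ time segments and recombines the readings into $nK$ correlated
samples. Its extended measurement matrix is known to have the restricted
isometry property (RIP) for $S$-sparse signals of length $N$ when
$S\log(N/S)\lesssim K$, a range that does not grow with $n$ or $M$. We show
that this range cannot be enlarged for the matrix as it stands. However,
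after a fixed linear filter is applied to the samples, the RIP holds for
$S\log(eN/S)\lesssim K\min\{n,M\}$ in any basis whose vectors are spread
over the segments. This order is optimal, has no additional logarithmic
factor, and is attained by every admissible choice of permutations, with
Gaussian or Bernoulli waveforms. For Gaussian waveforms we also find the
optimal dependence of $l_1$-norm recovery on the coherence of the basis, and
show that recovery of a fixed signal reaches the Donoho--Tanner threshold of
$KnM/(n+M-1)$ independent branches when the basis is asymptotically flat.
\end{abstract}

\section{Introduction}
Compressed sampling (CS) recovers an $S$-sparse signal of length $N$ from a
number of random projections proportional to
\[
\ell_S\triangleq S\log(eN/S).
\]
In an analog-to-information converter (AIC), each projection normally costs
one branch of a mixer and an integrator (BMI). Taheri and Vorobyov \cite{TV}
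proposed to read each of $K$ BMIs $M$ times per period and to add up these
sub-samples in $n$ different arrangements. This gives $K_e=nK$ samples.
Their main result \cite[Theorems~2 and 3]{TV} is that, for Gaussian
waveforms, the extended measurement matrix has the restricted isometry
property (RIP) when $S\log(N/S)$ is at most a constant times $K$. The first
$K$ samples already have the RIP in that range. It is therefore natural to
ask whether the additional samples permit a higher sparsity order.

Fang, Vorobyov, and Jiang \cite{FVJ} bounded the capacity of the segmented
scheme for $M=K$. They obtained necessary conditions on the sampling rate,
in which the penalty for correlation vanishes asymptotically. The closest
sufficient conditions known to us concern a device that stores all $KM$
sub-samples, so that its matrix is block diagonal. For an incoherent basis,
Eftekhari, Yap, Rozell, and Wakin \cite{EYRW} proved the RIP of that matrix
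when $KM\gtrsim S\log^2S\log^2N$, using the chaos bound of \cite{KMR}.
Extensions appear in \cite{CA,KBM}. For the related problem of randomly
subsampled flat transforms, the order $\ell_S\log(2S)$ has recently been
reached, and the second logarithm is necessary for Walsh matrices
\cite{BIK}. The number of rows of a structured RIP matrix can also be
reduced by combining rows with fresh random signs \cite{NPW,AR}. In the
segmented AIC, by contrast, the combinations are deterministic and all their
coefficients are zero or one.

This paper makes three contributions. (i)~We prove that the unfiltered
extended matrix loses the RIP once $\ell_S$ exceeds a multiple of $K$, for
all permutations and all bases. (ii)~We give an explicit filter, depending
only on the permutations and the desired accuracy, after which the RIP holds
for $\ell_S\lesssim K\min\{n,M\}$ in every basis of bounded segment
coherence. For $n\le M$ this is the order attained by $K_e$ independent
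BMIs, and it can be as large as $K^2$. No filter can do better. The
permutations need only satisfy the conditions already imposed in \cite{TV}.
(iii)~We show that $l_1$-norm recovery needs no filter, and that it is
uniformly stable for $\ell_S\lesssim K\min\{n,M/\mu^2\}$, where $\mu$ is the
segment coherence. A recovery guarantee with the leading constant of the
Gaussian theory is obtained as well.

The proofs use a blockwise form of Gordon's comparison, which appears in
\cite{DL,ABGVH}. It leads to a Gaussian vector whose segments carry
adversarial weights. The main technical step, Lemma~\ref{lem:weights},
controls all these weights simultaneously without a logarithmic loss in the
leading term.

Section~II fixes the model and recalls the tools. Section~III describes the
obstruction and the filter. The RIP is established in Section~IV, recovery
is studied in Section~V, and Section~VI concludes. The longer proofs are
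placed in the appendices.

\section{Background}
{\it CS basics and notations:} We write $\|\cdot\|$ for the Euclidean and
spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and
$C$ denote positive absolute constants that may change from line to line. A
signal is $f=\Psi x$, where $\Psi$ is a real orthogonal matrix with columns
$\psi_1,\dots,\psi_N$. The restricted isometry constant $\delta_S(H)$ of a
matrix $H$ is the maximum of $|\|Hx\|^2-1|$ over $S$-sparse unit vectors.
All these vectors lie in
\[
T_S\triangleq\{x:\|x\|=1,\ \|x\|_1\le\sqrt S\}.
\]

Time is divided into $M\ge2$ segments of length $N/M$. Let $\Psi_j$ be the
$j$-th block of rows of $\Psi$, and let $f_j=\Psi_jx$ and $\psi_{l,j}$ be
the $j$-th segments of $f$ and $\psi_l$. The {\it segment coherence} $\mu$
is defined by
\[
\mu_l^2\triangleq M\max_j\|\psi_{l,j}\|^2,\qquad
\mu\triangleq\max_l\mu_l .
\]
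We always have $1\le\mu^2\le M$. The Walsh basis has $\mu=1$, the cosine and
Hartley bases have $\mu^2\le2$, and the canonical basis has $\mu^2=M$. If a
complex signal is $S$-sparse in the Fourier basis, its real and imaginary
parts are $2S$-sparse in the Hartley basis. Since our measurement matrices
are real, the RIP results cover this case too.

{\it Segmented AIC:} The waveforms form a $K\times N$ matrix
$\Phi=(G_1,\dots,G_M)$. Unless stated otherwise, its entries are independent
standard Gaussian variables. (The variance $1/N$ used in \cite{TV} only
changes the scale.) The sub-samples are $y_{k,j}=(G_jf_j)_k$. Given
permutations $\pi_j^{(i)}$ of the branches, with every $\pi_j^{(0)}$ equal
to the identity, the samples are
\[
y_k^{(i)}=\sum_{j=1}^M y_{\pi_j^{(i)}(k),j},\qquad
k=1,\dots,K,\quad i=0,\dots,n-1 .
\]
They form the vector $\Phi_ef$. We take $n\ge2$ complete groups of samples.
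An incomplete last group can be discarded at the cost of at most half of the
samples.

The permutations are called {\it admissible} if any two distinct samples
have at most one sub-sample in common. This is the pair of conditions in
\cite[Theorem~1]{TV}. The sub-samples of an additional sample then come from
distinct branches, so that
\begin{equation}\label{eq:MK}
M\le K .
\end{equation}

Let $A_j$ be $n^{-1/2}$ times the vertical stack of the permutation matrices
of $\pi_j^{(0)},\dots,\pi_j^{(n-1)}$, and let $A=(A_1,\dots,A_M)$. Then
$A_j^TA_j=I$, and the normalized extended matrix
$\Theta\triangleq K_e^{-1/2}\Phi_e\Psi$ acts as
\[
\Theta x=K^{-1/2}\sum_{j=1}^M A_jG_jf_j .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lip}
\|\Theta x\|\le K^{-1/2}\|\Phi\|_F\|x\| .
\end{equation}

{\it Gaussian tools:} Three known facts will be used.

(G1) {\it Concentration} \cite[Ch.~8]{FR}. An $L$-Lipschitz function $Z$ of
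a standard Gaussian vector satisfies $\E e^{t(Z-\E Z)}\le e^{t^2L^2/2}$ for
all real $t$. Hence its variance is at most $L^2$, and each tail at distance
$t$ from the mean has probability at most $e^{-t^2/(2L^2)}$. The maximum of
$m$ centered variables obeying this exponential moment bound has mean at
most $L\sqrt{2\log m}$.

(G2) {\it Slepian--Gordon comparison} \cite{Gordon}. Let $Y$ and $\tilde Y$
be continuous centered Gaussian processes on a compact set $T\times U$.
Suppose that $\E Y_{x,u}Y_{x',u'}\ge\E\tilde Y_{x,u}\tilde Y_{x',u'}$, with
equality whenever $x=x'$. Then
\[
\E\max_{x,u}Y_{x,u}\le\E\max_{x,u}\tilde Y_{x,u},\qquad
\E\min_x\max_uY_{x,u}\ge\E\min_x\max_u\tilde Y_{x,u}.
\]

(G3) {\it Suprema of chaos} (\cite[Theorem~3.1]{KMR}, integrated and
combined with Dudley's bound). Let $\mathcal V$ be a bounded set of
matrices with covering numbers $\mathcal N(t)$ in the spectral norm. Put
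$J=\sup_{\mathcal V}\|V\|+\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$. For a
standard Gaussian vector $h$,
\[
\E\sup_{V\in\mathcal V}\bigl|\|Vh\|^2-\|V\|_F^2\bigr|
\le CJ\Bigl(J+\sup_{\mathcal V}\|V\|_F\Bigr).
\]
For $s\ge0$ and $t\ge1$ we have
$|s-t|\le\min\{|s^2-t^2|,|s^2-t^2|^{1/2}\}$. Treating $J\le1$ and $J>1$
separately, we conclude that if $1\le\|V\|_F\le\chi$ on $\mathcal V$, then
\begin{equation}\label{eq:kmr}
\E\sup_{V\in\mathcal V}\bigl|\|Vh\|-\|V\|_F\bigr|\le C\chi J .
\end{equation}

\section{Filtering the Segmented Samples}
\subsection{The Obstruction}
All $n$ groups of samples have the same sum. A single linear functional of
the signal is thus counted $n$ times, which has the following consequence.

\begin{theorem}\label{thm:barrier}
For any permutations and any basis, $\delta_S(\Theta)\ge c\,\ell_S/K-1$ with
probability at least $1-e^{-c\ell_S}$.
\end{theorem}
\begin{proof} See Appendix~A. \end{proof}

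The order in \cite{TV} is therefore the best possible for $\Theta$ itself.
The repeated sum is also responsible for the penalty term in
\cite[Theorem~3]{FVJ}, and a similar effect is familiar for matrices with
independent $0/1$ entries \cite{KJ}. Only the upper isometry inequality is
obstructed here, so one may try to attenuate the overrepresented directions.

\subsection{The Filter and the Effective Number of Samples}
Let $\Sigma\triangleq AA^T$. The entries of $n\Sigma$ count the sub-samples
shared by two samples. Equivalently, $\Sigma$ is proportional to the
covariance of the sample noise when the sub-sample noise is white. Define
\[
\lambda\triangleq1+\frac{M-1}{n},\qquad
r\triangleq\frac M\lambda=\frac{nM}{n+M-1},\qquad
K_*\triangleq Kr .
\]
We call $K_*$ the {\it effective number of samples}. Note that $r\ge1$ and
$\frac12\min\{n,M\}\le r\le\min\{n,M\}$. For $0<\theta<1$, consider the
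regularized whitening filter
\begin{equation}\label{eq:filter}
R_\theta\triangleq\bigl((1-\theta)I+\theta\Sigma/\lambda\bigr)^{-1/2}.
\end{equation}
It is applied digitally to the collected samples, and it depends neither on
the waveforms nor on the basis.

\begin{lemma}\label{lem:filter}
For admissible permutations, $\|A_j^TA_{j'}\|_F^2=K/n$ whenever $j\ne j'$.
Moreover, for all $j$,
\[
K\le\|R_\theta A_j\|_F^2\le\frac K{1-\theta},\qquad
\|R_\theta\|^2\le\frac1{1-\theta},\qquad
\|R_\theta A\|^2\le\frac\lambda\theta .
\]
\end{lemma}
\begin{proof}
The $(k,k')$ entry of $nA_j^TA_{j'}$ counts the samples containing both
$y_{k,j}$ and $y_{k',j'}$. It is $0$ or $1$ by admissibility, and the
entries add up to $nK$. This proves the first claim and gives
$\tr(A_j^T\Sigma A_j)=K\lambda$.

Let $v_1,v_2,\dots$ be an orthonormal eigenbasis of $\Sigma$. The weights
$\|A_j^Tv_m\|^2/K$ form a probability distribution on the eigenvalues, with
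mean $\lambda$. The function $p(t)=(1-\theta+\theta t/\lambda)^{-1}$ is
convex for $t\ge0$, so Jensen's inequality gives
$\|R_\theta A_j\|_F^2/K\ge p(\lambda)=1$. The upper bounds follow from
$p(t)\le1/(1-\theta)$ and $tp(t)\le\lambda/\theta$.
\end{proof}

{\bf Example 1:} Let $K$ be prime and $n,M\le K$, and take the cyclic shifts
$\pi_j^{(i)}(k)\equiv k+i(j-1)\pmod K$ of \cite[Example~1]{TV}. They are
admissible because a nonconstant linear congruence modulo $K$ has exactly
one solution. For these permutations a simpler filter is available.

The Fourier transform in $k$ splits $A$ into the $n\times M$ blocks
$n^{-1/2}(z^{mi(j-1)})_{i,j}$, where $z=e^{2\pi\sqrt{-1}/K}$ and
$m\in\mathbb Z_K$. Put $q=\min\{n,M\}$. Let $\Omega$ consist of those $m$
for which $md/K$ is at distance at least $1/(4q)$ from the integers for
all $d=1,\dots,q-1$. Each $d$ excludes at most $K/(2q)$ nonzero values of
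$m$, so $|\Omega|\ge(K-1)/2\ge K/4$.

The large sieve inequality \cite{MV} states that a matrix of complex
exponentials with $L$ consecutive integer frequencies, and with nodes
separated by at least $s$ modulo one, has squared norm at most $L+1/s$.
Hence the blocks with $m\in\Omega$ have squared norm at most
$(\max\{n,M\}+4q)/n\le5\lambda$. Let $R_{\rm cyc}$ keep the frequencies
$\Omega$ in each group of $K$ samples and multiply the result by
$\sqrt{K/|\Omega|}$. This matrix is real because $\Omega=-\Omega$, and
\begin{equation}\label{eq:cyc}
\|R_{\rm cyc}A_j\|_F^2=K,\qquad \|R_{\rm cyc}\|\le2,\qquad
\|R_{\rm cyc}A\|^2\le20\lambda .
\end{equation}
If $M=K$, every block with $m\ne0$ has orthogonal rows, and \eqref{eq:cyc}
holds with $\Omega=\mathbb Z_K\setminus\{0\}$. Up to scale, the filter then
just subtracts the mean of the samples.

\section{RIP for the Filtered Extended Matrix}
Three auxiliary results lead to the main theorem. Let
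$g_j\in\mathbb R^{N/M}$, $h_j\in\mathbb R^K$, and $\gamma_j\in\mathbb R$ be
independent and standard Gaussian. For $a\in\mathbb R^M$ put
\[
X_a\triangleq\sum_{j=1}^Ma_j\Psi_j^Tg_j .
\]
Throughout, $T$ is a nonempty compact set of unit vectors in $\mathbb R^N$.
The first lemma is an expectation form of the comparison in \cite{DL,ABGVH}.

\begin{lemma}\label{lem:compare}
Let $B_1,\dots,B_M$ be fixed $m\times K$ matrices, and let
$U\subset\mathbb R^m$ be compact and symmetric. Put
$|v|_U=\max_{u\in U}\langle u,v\rangle$, $a(u)=(\|B_j^Tu\|)_{j\le M}$,
$\varphi(b)=|\sum_jb_jB_jh_j|_U$, and
\[
W=\E\max_{u\in U,\,x\in T}\langle X_{a(u)},x\rangle,\qquad
W'=\E\max_{u\in U}\Bigl(\sum_j\gamma_j^2a_j(u)^2\Bigr)^{1/2}.
\]
Then, with $b$ ranging over the nonnegative unit vectors of $\mathbb R^M$,
\begin{align*}
\E\max_{x\in T}\Bigl|\sum_jB_jG_jf_j\Bigr|_U&\le\E\max_b\varphi(b)+W,\\
\E\min_{x\in T}\Bigl|\sum_jB_jG_jf_j\Bigr|_U&\ge\E\min_b\varphi(b)-W-W'.
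\end{align*}
\end{lemma}
\begin{proof} See Appendix~B. \end{proof}

To estimate $W$, we adapt the method of bounding a Gaussian width by the
distance to a scaled subdifferential \cite{Stojnic,CRPW}. A {\it box} is a
product of $N$ compact intervals, possibly degenerate. Let $\xi$ have
independent coordinates $\xi_l\sim\mathcal N(0,\mu_l^2)$, and define
\[
\omega(T)\triangleq\inf_{Q\ \text{box}}\Bigl\{
\max_{q\in Q,\,x\in T}\langle q,x\rangle
+\bigl(\E\dist^2(\xi,Q)\bigr)^{1/2}\Bigr\}.
\]
A standard Gaussian variable $\gamma$ satisfies
$\E(|\gamma|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. The choice
$Q=[-\mu t,\mu t]^N$ with $t^2=2\log(N/S)$ therefore gives
\begin{equation}\label{eq:width}
\omega(T_S)\le\mu\bigl(\sqrt{2S\log(N/S)}+\sqrt S\bigr)\le2\mu\sqrt{\ell_S}.
\end{equation}

\begin{lemma}\label{lem:weights}
Let $1\le\nu\le M$, $0<\epsilon\le1$, and
$\mathcal A=\{a\in\mathbb R^M:\|a\|^2\le\nu,\ \|a\|_\infty\le1/\epsilon\}$.
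Then
\[
\E\max_{a\in\mathcal A,\,x\in T}\langle X_a,x\rangle
\le(1+\epsilon)\sqrt{\frac\nu M}\,\omega(T)
+C\sqrt\nu\,\log^{3/2}\frac{eM}{\epsilon\nu}.
\]
\end{lemma}
\begin{proof} See Appendix~C. \end{proof}

The logarithm occurs only in an additive term that does not involve $T$.
This feature carries over to the following deviation bound.

\begin{lemma}\label{lem:dev}
Let a fixed matrix $R$ satisfy $K\le\|RA_j\|_F^2\le\chi^2K$ for all $j$,
$\|R\|\le\beta$, and $\|RA\|\le\alpha\sqrt\lambda$. For
$0<\epsilon\le\min\{1,\alpha/\beta\}$ put
\[
\Delta=\frac{\alpha}{\sqrt{K_*}}\Bigl[(1+\epsilon)\,\omega(T)
+C\chi\sqrt M\log^{3/2}(er/\epsilon)\Bigr].
\]
Then for each $t>0$, with probability at least $1-2e^{-Kt^2/(2\beta^2)}$,
\[
1-\Delta-t\le\|R\Theta x\|\le\chi+\Delta+t\qquad\text{for all }x\in T .
\]
\end{lemma}
\begin{proof} See Appendix~D. \end{proof}

We can now state the main result.

\begin{theorem}\label{thm:rip}
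Let the permutations be admissible, and let the entries of $\Phi$ be
independent standard Gaussian variables or independent uniform signs. Let
$0<\delta<1$, and let $R=R_\theta$ with $\theta=c_0\delta$ for a suitable
absolute constant $c_0>0$. There is $c(\delta)>0$, depending only on
$\delta$, such that
\begin{equation}\label{eq:main}
S\log(eN/S)\le c(\delta)\max\{K,\ K_*/\mu^2\}
\end{equation}
implies
\begin{equation}\label{eq:prob}
\Pr\{\delta_S(R\Theta)\le\delta\}\ge1-3e^{-c_0^2\delta^2K}.
\end{equation}
The bound \eqref{eq:prob} also holds under the explicit condition
\begin{equation}\label{eq:explicit}
K_*\ge C\delta^{-3}\bigl[\mu^2S\log(eN/S)+M\log^3(er)\bigr].
\end{equation}
For the permutations of Example~1 and $R=R_{\rm cyc}$, the same statements
hold with $\delta^{-2}$ in place of $\delta^{-3}$.
\end{theorem}
\begin{proof} See Appendix~E. \end{proof}

For every basis, \eqref{eq:main} contains the range of \cite{TV} up to the
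constant. For bounded $\mu$, it enlarges that range by a factor of order
$\min\{n,M\}$.

\begin{remark}\label{rem:opt}
For bounded $\mu$, the order in \eqref{eq:main} is optimal. If $l_1$-norm
minimization recovers all $2s$-sparse vectors from $m$ linear measurements,
then $m\ge s\log(N/(4s))/\log9$ \cite[Theorem~10.11]{FR}, and clearly
$m\ge2s$. A matrix that allows recovery of all $S$-sparse vectors, $S\ge2$,
thus has rank at least $c\ell_S$. The same is true of a matrix with
$\delta_S<1/3$ and $S\ge4$, because $\delta_{2s}<1/3$ implies recovery of
all $s$-sparse vectors \cite[Theorem~6.9]{FR}. On the other hand, $R\Theta$
factors through both the $nK$ samples and the $KM$ sub-samples. Whatever $R$
is, its rank is at most $K\min\{n,M\}\le2K_*$.
\end{remark}

{\bf Example 2:} Take $M=K$ in Example~1 and let the signal be sparse in
frequency. The unfiltered matrix has the RIP only for $\ell_S\lesssim K$.
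Once the sample mean is subtracted, the RIP holds for $\ell_S\lesssim nK$,
for every $n$ up to $K$.

\section{Performance Analysis of the Recovery}
We return to the unfiltered samples $y=\Theta x+w$, where $\|w\|\le\rho$,
and to the usual recovery problem
\begin{equation}\label{eq:bp}
\min\|\tilde x\|_1\quad\text{subject to}\quad\|\Theta\tilde x-y\|\le\rho .
\end{equation}
The filters in Theorem~\ref{thm:rip} have norm at most $2$, so their RIP
already implies stability of \eqref{eq:bp} for both types of waveforms.
Recovery, however, needs only a lower isometry bound. For Gaussian waveforms
such a bound holds with a better dependence on the coherence. Let $x^{(S)}$
denote a best $S$-term approximation of $x$.

\begin{theorem}\label{thm:rec}
Let the permutations be admissible, let $\Phi$ be Gaussian, and suppose that
\begin{equation}\label{eq:rec}
S\log(eN/S)\le cK\min\{n,\ M/\mu^2\}.
\end{equation}
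With probability at least $1-e^{-cK}$, we have $\|\Theta v\|\ge c\|v\|$ for
all $v$ with $\|v\|_1\le4\sqrt S\|v\|$. On this event, for all $x$ and all
$\|w\|\le\rho$, every solution $\hat x$ of \eqref{eq:bp} satisfies
\[
\|\hat x-x\|\le\frac{\|x-x^{(S)}\|_1}{\sqrt S}+C\rho .
\]
\end{theorem}
\begin{proof} See Appendix~F. \end{proof}

Thus coherence does not affect the order as long as $\mu^2\le M/n$. The term
$Kn$ in \eqref{eq:rec} is necessary by Remark~\ref{rem:opt}. The next
example shows that the term $KM/\mu^2$ cannot be improved either.

{\bf Example 3:} Let $p\le M\le N$ be powers of two, and let $\Psi$ be block
diagonal with $p$ equal Walsh blocks. Then $\mu^2=p$. The $N/p$ basis
vectors of one block influence only $KM/p$ sub-samples. For
$2\le S\le N/p^2$, Remark~\ref{rem:opt} shows that uniform recovery requires
$KM/\mu^2\ge cS\log(eN/(pS))\ge c\ell_S/2$.

Finally, we compare leading constants. With $\gamma$ standard Gaussian, put
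\[
m(\kappa)=\inf_{t\ge0}\bigl\{\kappa(1+t^2)+(1-\kappa)\E(|\gamma|-t)_+^2\bigr\}.
\]
For a matrix with independent Gaussian entries, $Nm(\kappa)$ is
asymptotically the number of rows at which noiseless recovery of a fixed
$\kappa N$-sparse vector changes from failure to success. This is the
Donoho--Tanner threshold \cite{DT,ALMT}.

\begin{theorem}\label{thm:dt}
Consider admissible schemes with Gaussian waveforms such that $N\to\infty$,
$S/N\to\kappa\in(0,1)$, and either $r\to\infty$ or $M/K\to0$. Suppose that
$\sum_l(\mu_l-1)^2=o(N)$ and $\liminf K_*/N>m(\kappa)$. Then any fixed
vector $x$ with $S$ nonzero entries is the unique solution of \eqref{eq:bp}
with $\rho=0$, with probability tending to one.
\end{theorem}
\begin{proof}
Let $T$ consist of the unit vectors $v$ with $\langle q,v\rangle\le0$ for
all $q$ in the subdifferential $\partial\|x\|_1$. If $\hat x\ne x$ were a
solution, then $(\hat x-x)/\|\hat x-x\|$ would lie in $T\cap\ker\Theta$.
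Each set $t\,\partial\|x\|_1$, $t\ge0$, is a box. Writing $\xi_l$ as $\mu_l$
times a standard Gaussian variable, we get
\[
\omega(T)\le\sqrt{Nm(S/N)}+\Bigl(\sum_l(\mu_l-1)^2\Bigr)^{1/2}
\le\sqrt{N(m(\kappa)+o(1))}.
\]
By Lemma~\ref{lem:filter}, Lemma~\ref{lem:dev} applies to $R_\theta$ with
$\alpha=\theta^{-1/2}$, $\beta=\chi=(1-\theta)^{-1/2}$, and
$\epsilon=1-\theta$. By \eqref{eq:MK} and the assumptions,
$M\log^3(er)/K_*=(M/K)\log^3(er)/r\to0$. Hence $\limsup\Delta<1$ for a fixed
$\theta$ close enough to one. Also $K\to\infty$, since $K_*\le K^2$. Thus
$T\cap\ker\Theta$ is empty with probability tending to one.
\end{proof}

The assumption on the basis holds for the Walsh basis. It also holds for the
Hartley basis when $N/M\to\infty$, since summing a geometric series gives
$\mu_l^2\le1+\min\{1,M/(N|\sin(2\pi l/N)|)\}$ at frequency $l$. If $n=o(M)$,
then $K_*/K_e\to1$. In that case the $K$ segmented BMIs reach the threshold
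of $K_e$ independent BMIs.

\section{Conclusion}
The RIP order of the unfiltered extended matrix is limited by the number of
branches. A fixed digital filter removes this limit and gives the optimal
order $S\log(eN/S)\asymp K\min\{n,M\}$ for all admissible permutations and
all bases of bounded segment coherence. The $l_1$-norm decoder obtains this
gain without the filter. We have not optimized the absolute constants. We do
not know whether $\delta^{-3}$ in \eqref{eq:explicit} can be replaced by
$\delta^{-2}$ for all admissible permutations, or whether a linear filter
can give the two-sided RIP in the whole range \eqref{eq:rec} when $\mu$ is
large.

\section*{Appendix A: Proof of Theorem 1}
Let $\mathbf 1$ denote an all-ones vector. Each group of samples uses every
sub-sample once, so $\mathbf 1^T\Phi_e=n\mathbf 1^T\Phi$. The vector
$g=K^{-1/2}\Psi^T\Phi^T\mathbf 1$ is standard Gaussian, and
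\[
\|\Theta x\|\ge K_e^{-1/2}|\mathbf 1^T\Theta x|=K^{-1/2}|\langle g,x\rangle|.
\]
Let $Z$ be the maximum of $\langle g,x\rangle$ over $S$-sparse unit vectors.
Choose $S$ disjoint sets of $k=\lfloor N/S\rfloor$ coordinates. The largest
$|g_l|$ in each set has mean at least $c\sqrt{\log(ek)}$, and $Z$ is at
least $S^{-1/2}$ times the sum of these maxima. Hence
$\E Z\ge c\sqrt{\ell_S}$. Since $Z$ is $1$-Lipschitz, (G1) gives
$Z\ge\E Z/2$ with probability at least $1-e^{-c\ell_S}$. It remains to note
that $1+\delta_S(\Theta)\ge Z^2/K$.

\section*{Appendix B: Proof of Lemma 2}
Write $z_j=B_j^Tu$ and define
\begin{align*}
Y_{x,u}&=\sum_j\langle z_j,G_jf_j\rangle+\sum_j\gamma_j\|z_j\|\|f_j\|,\\
\tilde Y_{x,u}&=\sum_j\|z_j\|\langle g_j,f_j\rangle
+\sum_j\|f_j\|\langle h_j,z_j\rangle .
\end{align*}
At two points $(x,u)$ and $(x',u')$, the covariance of $Y$ minus that of
$\tilde Y$ equals
\[
\sum_j\bigl(\|z_j\|\|z_j'\|-\langle z_j,z_j'\rangle\bigr)
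\bigl(\|f_j\|\|f_j'\|-\langle f_j,f_j'\rangle\bigr).
\]
This is nonnegative and vanishes for $x=x'$, so (G2) applies.

The vector $b=(\|f_j\|)_j$ has unit norm. The maximum over $u$ of the second
sum in $\tilde Y$ is $\varphi(b)$. The first sum in $\tilde Y$ is
$\langle X_{a(u)},x\rangle$, and both this process and its negative have
expected maximum $W$. For the upper bound, the second sum in $Y$ can be
dropped by Jensen's inequality. For the lower bound, its maximum has mean at
most $W'$ by the Cauchy--Schwarz inequality. Both claims follow.

\section*{Appendix C: Proof of Lemma 3}
Fix a box $Q$ and put $\sigma=(1+\epsilon)\sqrt{\nu/M}$ and
$\Lambda=\log(eM/(\epsilon\nu))$. For $x\in T$ we have
$\langle X_a,x\rangle\le\sigma\max_{q\in Q}\langle q,x\rangle
+\dist(X_a,\sigma Q)$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\E\max_{a\in\mathcal A}\dist(X_a,\sigma Q)
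\le\sigma\bigl(\E\dist^2(\xi,Q)\bigr)^{1/2}+C\sqrt\nu\,\Lambda^{3/2}.
\end{equation}
We reveal the coordinates of $a$ in decreasing order of magnitude, and
represent those not yet revealed by independent Gaussian noise.

{\it Discretization:} Let $\eta=\epsilon\sqrt{\nu/M}\le1$, and round each
$|a_j|$ up to a multiple of $\eta$. Then $a$ is a convex combination of sign
changes of the rounded vector, all of which belong to
\[
\mathcal A'=\{a\in\eta\mathbb Z^M:\ \|a\|^2\le M\sigma^2,\
\|a\|_\infty\le2/\epsilon\}.
\]
Since $\dist(X_a,\sigma Q)$ is convex in $a$, we may replace $\mathcal A$ by
$\mathcal A'$.

{\it Smoothing:} Take $\xi$ independent of the $g_j$. For $s\ge0$ and
$p\in\mathcal A'$ define
\[
\Gamma_s(v)=\bigl(\E_\xi\dist^2(v+\sqrt s\,\xi,\sigma Q)\bigr)^{1/2},\qquad
H(p)=\Gamma_{\sigma^2-\|p\|^2/M}(X_p).
\]
Each $\Gamma_s$ is $1$-Lipschitz by Minkowski's inequality. The value $H(0)$
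is the first term on the right-hand side of \eqref{eq:goal}, and
$H(a)\ge\dist(X_a,\sigma Q)$ by Jensen's inequality.

The squared distance to a box is a sum of convex functions of single
coordinates. Its expectation under a centered Gaussian perturbation thus
depends only on the coordinate variances, and is nondecreasing in each of
them. For $d\in\mathbb R^M$, the $l$-th coordinate of $X_d$ has variance
$\sum_jd_j^2\|\psi_{l,j}\|^2\le\mu_l^2\|d\|^2/M$. Consequently, for fixed
$v$,
\begin{equation}\label{eq:super}
\E\,\Gamma_s(v+X_d)\le\bigl(\E\,\Gamma_s(v+X_d)^2\bigr)^{1/2}
\le\Gamma_{s+\|d\|^2/M}(v).
\end{equation}

Suppose that $p$ and $d$ have disjoint supports and $p+d\in\mathcal A'$.
Then $X_p$ and $X_d$ are independent, and $\|p+d\|^2=\|p\|^2+\|d\|^2$.
Conditionally on $X_p$, the difference $H(p+d)-H(p)$ has nonpositive mean by
\eqref{eq:super}. Since $\Psi$ is orthogonal, this difference is a
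$\|d\|_\infty$-Lipschitz function of the vectors $g_j$ with $d_j\ne0$. By
(G1),
\begin{equation}\label{eq:inc}
\E\,e^{t(H(p+d)-H(p))}\le e^{t^2\|d\|_\infty^2/2},\qquad t\ge0 .
\end{equation}

{\it Summation over magnitudes:} Let $\tau_i=2^{1-i}/\epsilon$, and let
$a^{(i)}$ retain the entries of $a$ with magnitude greater than $\tau_i$.
For $a\in\mathcal A'$ we have $a^{(0)}=0$. Also $a^{(i)}=a$ as soon as
$\tau_i<\eta$, which takes at most $C\Lambda$ steps. The vector $a^{(i)}$
determines $a^{(i-1)}$. Their difference has entries of magnitude at most
$2\tau_i$, and its support is disjoint from that of $a^{(i-1)}$.

The support of $a^{(i)}$ has size at most $k_i=\min\{M,4\nu/\tau_i^2\}$, and
$k_i\ge\nu\epsilon^2$. Each entry takes at most $5/(\epsilon\eta)$ values.
The logarithm of the number of possible vectors $a^{(i)}$ is therefore at
most
\[
k_i\log(eM/k_i)+k_i\log\bigl(5/(\epsilon\eta)\bigr)\le Ck_i\Lambda .
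\]
Together with \eqref{eq:inc}, this gives
\[
\E\max_{a\in\mathcal A'}\bigl[H(a^{(i)})-H(a^{(i-1)})\bigr]
\le C\tau_i\sqrt{k_i\Lambda}\le C\sqrt{\nu\Lambda}.
\]
Summing over $i$ proves \eqref{eq:goal}.

\section*{Appendix D: Proof of Lemma 4}
Apply Lemma~\ref{lem:compare} with $B_j=RA_j$ and with $U$ the Euclidean
unit ball. Put $\Lambda=\log(er/\epsilon)$. For $u\in U$ we have
$\|a(u)\|\le\alpha\sqrt\lambda$ and
$\|a(u)\|_\infty\le\beta\le\alpha/\epsilon$. Lemma~\ref{lem:weights} with
$\nu=\lambda$ gives
\begin{equation}\label{eq:W}
W\le\alpha(1+\epsilon)r^{-1/2}\omega(T)+C\alpha\sqrt\lambda\,\Lambda^{3/2}.
\end{equation}
Splitting each $|\gamma_j|$ at the level $s=\sqrt{2\log(r/\epsilon^2)}$, we
also get
\begin{equation}\label{eq:Wp}
W'\le s\alpha\sqrt\lambda+\frac\alpha\epsilon\bigl(Me^{-s^2/2}\bigr)^{1/2}
=\alpha\sqrt\lambda\,(s+1).
\end{equation}

Next, $\varphi(b)=\sqrt K\|V_bh\|$, where
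$V_b=K^{-1/2}(b_1B_1,\dots,b_MB_M)$ and $h$ stacks the vectors $h_j$. For
unit vectors $b$ and $b'$,
\[
1\le\|V_b\|_F\le\chi,\qquad
\|V_b\|\le\frac{\alpha\min\{1/\epsilon,\sqrt\lambda\}}{\sqrt K},\qquad
\|V_b-V_{b'}\|\le\alpha\sqrt{\frac\lambda K}\,\|b-b'\|_\infty .
\]
To cover these matrices at radius $\alpha z/\sqrt K$, classify the
nonnegative unit vectors $b$ by the integers
$\lfloor\sqrt\lambda\,b_j/z\rfloor$. The sum of these integers is at most
the sum of their squares, hence at most $k=\lambda/z^2$. There are at most
$\binom{M+\lfloor k\rfloor}{M}$ classes. The logarithm of this number is at
most
\[
\min\Bigl\{M\log\Bigl(e+\frac e{rz^2}\Bigr),\
\frac\lambda{z^2}\log(e+erz^2)\Bigr\}.
\]
Use the first expression for $z\le r^{-1/2}$ and the second for
$r^{-1/2}<z\le2/\epsilon$. For larger $z$, one ball suffices. The two
integrals of the square root are at most $C\sqrt\lambda$ and
$C\sqrt\lambda\,\Lambda^{3/2}$, respectively. Thus
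$J\le C\alpha\sqrt{\lambda/K}\,\Lambda^{3/2}$ in (G3), and \eqref{eq:kmr}
yields
\[
\E\max_b\varphi(b)\le\sqrt K(\chi+C\chi J),\qquad
\E\min_b\varphi(b)\ge\sqrt K(1-C\chi J).
\]

Combine these bounds with \eqref{eq:W} and \eqref{eq:Wp}, divide by
$\sqrt K$, and use $\lambda/K=M/K_*$. We obtain
$\E\max_T\|R\Theta x\|\le\chi+\Delta$ and
$\E\min_T\|R\Theta x\|\ge1-\Delta$. By \eqref{eq:lip}, both extrema are
$\beta/\sqrt K$-Lipschitz functions of $\Phi$, so (G1) completes the proof.

\section*{Appendix E: Proof of Theorem 2}
We take $c_0\le1/2$. By Lemma~\ref{lem:filter}, the filter $R_\theta$ meets
the assumptions of Lemma~\ref{lem:dev} with $\alpha=\theta^{-1/2}$ and
$\beta=\chi=(1-\theta)^{-1/2}$. By \eqref{eq:cyc}, $R_{\rm cyc}$ meets them
with $\alpha=\sqrt{20}$, $\beta=2$, and $\chi=1$. In both cases $\beta\le2$,
$\chi\le1+\theta$, and $\epsilon=1$ is allowed.

Let $\Phi$ first be Gaussian, and let $D$ be the maximum of
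$|\|R\Theta x\|-1|$ over $S$-sparse unit vectors. We claim that
\begin{equation}\label{eq:tail}
\Pr\{D>2\theta+t\}\le2e^{-Kt^2/8},\qquad t>0 .
\end{equation}
Under \eqref{eq:explicit}, or its $\delta^{-2}$ version for $R_{\rm cyc}$,
the bound \eqref{eq:width} gives $\Delta\le\theta$ for $T=T_S$, provided
that $C$ is large enough in terms of $c_0$. Then \eqref{eq:tail} follows
from Lemma~\ref{lem:dev}.

The claim also holds if $\ell_S\le c\theta^2K$. To see this, let $V_x$ be
the matrix of the linear map $\Phi\mapsto R\Theta x$. For unit $x$ we have
$\|V_x\|_F^2=K^{-1}\sum_j\|f_j\|^2\|RA_j\|_F^2\in[1,\chi^2]$. By
\eqref{eq:lip}, $\|V_x-V_{x'}\|\le2\|x-x'\|/\sqrt K$ for all $x,x'$. The
$S$-sparse unit vectors have a $z$-net of size $\binom NS(3/z)^S$ for
$z\le1$. Hence $J\le C\sqrt{\ell_S/K}$, and \eqref{eq:kmr} gives
$\E D\le2\theta$. Now (G1) gives \eqref{eq:tail}.

These two cases cover \eqref{eq:main}. With $C$ as in \eqref{eq:explicit},
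choose $r_0=r_0(\delta)\ge1$ such that $2C\delta^{-3}\log^3(er)\le r$ for
all $r\ge r_0$. If $r\ge\max\{r_0,\mu^2\}$, then \eqref{eq:main} and
\eqref{eq:MK} imply \eqref{eq:explicit} when $c(\delta)\le\delta^3/(2C)$.
Otherwise \eqref{eq:main} gives $\ell_S\le c(\delta)r_0K$, which is at most
$c\theta^2K$ for small $c(\delta)$. This proves the claim.

Put $p=\theta^2K$. We may assume that $p\ge1$, since \eqref{eq:prob} is
trivial otherwise. Let $Z(\Phi)$ be the maximum of
$|\|R\Theta x\|^2-\|V_x\|_F^2|$ over $S$-sparse unit vectors. By
\eqref{eq:tail}, $(\E D^{2p})^{1/(2p)}\le C\theta$. Since
$Z\le D^2+2D+3\theta$, it follows that
\begin{equation}\label{eq:moment}
(\E Z^p)^{1/p}\le C\theta ,
\end{equation}
with $C$ independent of $c_0$.

This bound passes to random signs. Identify $\Phi$ with a standard Gaussian
vector $g$, and let $s$ be its vector of signs. For any matrix $H$,
\[
\E\bigl[g^THg-\tr H\mid s\bigr]=\frac2\pi\bigl(s^THs-\tr H\bigr).
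\]
Take $H=V_x^TV_x$ and apply Jensen's inequality. This gives
\eqref{eq:moment} for uniform signs, with an extra factor $\pi/2$.

For both distributions $\delta_S(R\Theta)\le Z+3\theta$. Markov's inequality
now gives $\delta_S(R\Theta)\le C'\theta$ with probability at least
$1-e^{-p}$, where $C'$ does not depend on $c_0$. The choice
$c_0=\min\{1/2,1/C'\}$ proves \eqref{eq:prob}.

\section*{Appendix F: Proof of Theorem 3}
Let $T=T_{\min\{16S,N\}}$. By \eqref{eq:width},
$\omega(T)\le8\mu\sqrt{\ell_S}$. The same calculation gives
$\E\max_T\langle g,x\rangle\le8\sqrt{\ell_S}$ for a standard Gaussian vector
$g$. We shall prove that
\begin{equation}\label{eq:low}
\E\min_{x\in T}\|\Theta x\|\ge1/800 .
\end{equation}
The first assertion then follows from \eqref{eq:lip} and (G1). For the
second, put $v=\hat x-x$. Minimality of $\hat x$ gives
$\|v\|_1\le2\sqrt S\|v\|+2\|x-x^{(S)}\|_1$. If $\|v\|_1>4\sqrt S\|v\|$, this
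yields $\|v\|\le\|x-x^{(S)}\|_1/\sqrt S$. Otherwise
$c\|v\|\le\|\Theta v\|\le2\rho$.

Let $n_0\ge10^8$ be a large absolute constant, chosen before the constant
$c$ in \eqref{eq:rec}. Suppose first that $\min\{n,M\}\le n_0$, so that
$1\le\ell_S\le cn_0K$. The rows of $\Phi_e$ in group $i$ form a standard
Gaussian matrix $\Phi^{(i)}$. Lemma~\ref{lem:compare}, whose proof also
applies to a single segment, gives
\[
\E\min_T\|\Phi^{(i)}\Psi x\|\ge\sqrt{K-1}-8\sqrt{\ell_S}-1\ge\sqrt K/2
\]
for small $c$. Since
$\sqrt K\|\Theta x\|\ge n^{-1}\sum_i\|\Phi^{(i)}\Psi x\|$, we obtain
\eqref{eq:low}.

From now on, $n>n_0$ and $K\ge M>n_0$. Apply Lemma~\ref{lem:compare} with
$B_j=A_j$ and
\[
U=\Bigl\{u:\ \|u\|\le1,\
\sum_j\bigl(\|A_j^Tu\|-n^{-1/2}\bigr)_+^2\le1\Bigr\}.
\]
Then $|v|_U\le\|v\|$, the function $\varphi$ is a seminorm on $\mathbb R^M$,
and every $u\in U$ satisfies
\begin{equation}\label{eq:split}
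a(u)=n^{-1/2}s+a'\quad\text{for some }s\in[0,1]^M\text{ and }\|a'\|\le1 .
\end{equation}

{\it Step 1: A fixed vector $b$.} Let $\|b\|=1$ and $v=\sum_jb_jA_jh_j$.
Then $\E\|v\|^2=K$, and Lemma~\ref{lem:filter} gives
$\E\|A_j^Tv\|^2\le K(b_j^2+1/n)$. The norms $\|v\|$ and $\|A_j^Tv\|$ are
$1$-Lipschitz in $h$. The variables $\zeta_j=\|A_j^Tv\|-\E\|A_j^Tv\|$
therefore satisfy $\E\|\zeta\|^2\le M\le K$. With probability at least
$1/2$, we have both $\|\zeta\|\le2\sqrt K$ and
$\sqrt K/2\le\|v\|\le3\sqrt K$. On this event $u=v/(3\sqrt K)$ lies in $U$,
because
\[
\bigl(\|A_j^Tu\|-n^{-1/2}\bigr)_+\le\bigl(|b_j|+|\zeta_j|/\sqrt K\bigr)/3 .
\]
Hence $\varphi(b)\ge\langle u,v\rangle\ge\sqrt K/12$ on this event. By
homogeneity, for all $b$,
\begin{equation}\label{eq:mean}
\sqrt K\|b\|/24\le\E\varphi(b)\le\sqrt K\|b\| .
\end{equation}

{\it Step 2: Vectors with few nonzero entries.} The unit sphere of
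$\mathbb R^k$ has a $10^{-3}$-net of size at most $e^{8k}$. If a seminorm
takes values in $[m_1,m_2]$ on such a net, the triangle inequality shows
that it takes values in $[m_1-m_2/500,\,2m_2]$ on the sphere.

Take $k=10^8$ and use such nets on all $k$-dimensional coordinate subspaces.
They contain at most $K^ke^{8k}$ points in total. At each point $\varphi$ is
$1$-Lipschitz in $h$. If $n_0$ is large, (G1) shows that with probability at
least $3/4$ all these values are within $\sqrt K/120$ of their means. By
\eqref{eq:mean}, we then have
\begin{equation}\label{eq:sparse}
\sqrt K\|b\|/40\le\varphi(b)\le3\sqrt K\|b\|
\qquad\text{for all $k$-sparse }b .
\end{equation}

{\it Step 3: All vectors $b$.} For each $b$ in a $10^{-3}$-net of the unit
sphere of $\mathbb R^M$, write $b=b'+b''$, where $b'$ retains the entries of
magnitude above $10^{-4}$. Then $b'$ is $k$-sparse. Let $\bar\varphi(b)$ be
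the conditional mean of $\varphi(b)$ given the vectors $h_j$ with
$b'_j\ne0$. Jensen's inequality, the symmetry of the remaining $h_j$, and
the triangle inequality give
\[
\max\{\varphi(b'),\E\varphi(b'')\}\le\bar\varphi(b)
\le\varphi(b')+\E\varphi(b'').
\]
One of $\|b'\|$ and $\|b''\|$ is at least $1/\sqrt2$. On the event
\eqref{eq:sparse}, we thus have $\sqrt K/57\le\bar\varphi(b)\le4\sqrt K$.

By \eqref{eq:split}, the Lipschitz constant of $\varphi(b)$ in the remaining
$h_j$ is at most
\[
\max_{u\in U}\Bigl(\sum_j(b''_j)^2a_j(u)^2\Bigr)^{1/2}
\le n^{-1/2}+\|b''\|_\infty\le2\cdot10^{-4}.
\]
By (G1), the probability that $|\varphi(b)-\bar\varphi(b)|>10^{-3}\sqrt K$
at some point of the net is at most $2e^{8M-12.5K}\le1/4$. Passing from the
net to the sphere, we find that $\min_{\|b\|=1}\varphi(b)\ge\sqrt K/200$
with probability at least $1/2$. Since $\varphi\ge0$,
\begin{equation}\label{eq:minphi}
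\E\min_{\|b\|=1}\varphi(b)\ge\sqrt K/400 .
\end{equation}

{\it Step 4: The error terms.} We use \eqref{eq:split} once more. By
convexity, the maximum over $s$ is at most the maximum over the $2^M$ sign
vectors, and for each of these $X_s$ is standard Gaussian. For $a'$ we use
Lemma~\ref{lem:weights} with $\nu=\epsilon=1$. Together with (G1), this
gives
\[
W\le\frac{8\sqrt{\ell_S}+\sqrt{2M}}{\sqrt n}
+\frac{16\mu\sqrt{\ell_S}}{\sqrt M}+C\log^{3/2}(eM),\qquad
W'\le\sqrt{\frac Mn}+\sqrt{2\log(2M)} .
\]
By \eqref{eq:MK} and \eqref{eq:rec}, $W+W'\le\sqrt K/800$ when $n_0$ is
large and $c$ is small. Lemma~\ref{lem:compare} and \eqref{eq:minphi} now
imply \eqref{eq:low}.

\end{document}
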